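# The Cost of an Unknown Order in Rényi Entropy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entropy of an error-control family is the least entropy of a partition finer than the family. Śmieja and Tabor showed, by a construction independent of the order, that random coding does not lower it. We measure how far the optimal code is from being independent of the order. Let $c(\alpha)=\frac{\log_2\alpha}{\alpha-1}$. A partition which attains a finite minimum for an order $\alpha\in(0,\infty)$ loses at most $|c(\alpha)-c(\beta)|$ bits for an order $\beta\in(0,\infty]$, and this is sharp for every pair of orders.

On finite spaces, serving all orders with one code costs exactly $2$ bits in the worst case, or $\log_2e$ bits with shared randomness. With a list of $r\ge2$ codes the worst-case cost is $\Theta(\frac{\log r}{r})$, with no dependence on the size of the space.

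## 1. Introduction.

In lossy compression an element is encoded by the cell of a partition which contains it, and an error-control family $\mathcal Q$ says which cells are allowed. The Rényi entropy of the partition measures the memory needed. Order $1$ corresponds to the mean code length, orders in $(0,1)$ to its exponential moments [2], and order $0$ to codes of fixed length.

Śmieja and Tabor [12] proved that, for every order $\alpha\in(0,\infty)\setminus\{1\}$, the least entropy does not decrease when partitions are replaced by weighted (random) codes. Their proof turns a weighted code into a partition by majorization, and the partition does not depend on $\alpha$. This suggests a stronger statement, namely that one code is optimal, or nearly so, for all orders. The aim of this paper is to determine to what extent this is true. Logarithms are binary, and
$$c(\alpha):=\frac{\log\alpha}{\alpha-1},\qquad c(1):=\log e,\qquad c(\infty):=0 .$$

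We show first that a partition which attains a finite minimum for $\alpha\in(0,\infty)$ loses at most $|c(\alpha)-c(\beta)|$ for $\beta\in(0,\infty]$ (Theorem 3.1). Finite examples show that this is sharp for every pair of orders (Theorem 4.1). We then determine the worst-case loss of the best code on a finite space:

- For a shrinking interval $[a,b]$ around a fixed order in $(0,\infty)$, it is asymptotic to $\frac12(c(a)-c(b))$ (Theorem 4.2).
- For all orders together, it equals $2$ bits, or $\log e$ bits when the encoder and the decoder share randomness (Theorem 5.1).
- For all orders and a list of $r\geq 2$ codes, it is $\Theta(\frac{\log r}r)$ (Theorem 6.1).

All lower bounds hold for weighted codes too. The upper bounds assert existence only, not efficient computability.

For finite spaces and order $1$ our minimisation is the minimum entropy set cover problem of Halperin and Karp [8]. Cardinal, Fiorini and Joret [4] showed that the greedy algorithm loses at most $\log e$. Cardinal and Dumeunier [3] extended this to power means of the cell sizes, which in terms of entropy gives the loss $c(\beta)$; see also [1]. This is formally the end point $\alpha=\infty$ of our formula. We know of no earlier comparison between the optimal partitions of two orders.

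The constants $4=2^2$ and $e$ come from online bidding. In Section 5 we use the doubling strategies and a layered version of the product construction of Chrobak, Kenyon, Noga and Young [5]. Gupta, Moondra and Singh [7] used doubling to approximate all symmetric norms of covering times within a factor $4$. Lists of solutions, called portfolios, are studied in [6, 7]. The general bound given there for the $L_p$ norms on $\mathbb R^d$ is $O(\varepsilon^{-1}\log d)$, whereas the length of our lists depends only on the accuracy $\varepsilon$.

## 2. Basic definitions and their interpretations.

Throughout, $(X,\Sigma,\mu)$ is a probability space and $\mathcal Q\subset\Sigma$. Cells of measure zero are ignored.

### 2.1. Entropy of an error-control family.

A partition is *acceptable* if it is countable, covers $X$ up to a null set, and each of its cells is contained in a member of $\mathcal Q$. We assume that such a partition exists. Following [12] we put
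$$h_\alpha(\mathcal P):=\frac1{1-\alpha}\log\sum_{P\in\mathcal P}\mu(P)^\alpha,\qquad H_\alpha:=\inf\{h_\alpha(\mathcal P):\mathcal P\text{ acceptable}\}.$$
Here $h_0$ is the logarithm of the number of cells, $h_1$ is the Shannon entropy and $h_\infty(\mathcal P)=-\log\max_P\mu(P)$. An acceptable $\mathcal P$ is *$\alpha$-optimal* if $h_\alpha(\mathcal P)=H_\alpha<\infty$. When $H_\beta<\infty$, the *loss* of $\mathcal P$ for the order $\beta$ is $\Delta_\beta(\mathcal P):=h_\beta(\mathcal P)-H_\beta$.

**Problem 2.1.** We must prepare $r$ codes, knowing only that the order belongs to $I\subset[0,\infty]$. We are interested in
$$\Pi_r(I):=\sup\ \min_{\mathcal P_1,\dots,\mathcal P_r}\ \sup_{\beta\in I}\ \min_{i\le r}\Delta_\beta(\mathcal P_i),$$
where the partitions are acceptable and the first supremum is over all finite $X$, all $\mu$ and all $\mathcal Q$.

A sequence $A_1,A_2,\dots$ of sets *generates* the partition with cells $A_j\setminus\bigcup_{i<j}A_i$. A finite probability vector $p$ *majorizes* $p'$ if, for every $j$, the sum of the $j$ largest entries of $p$ is at least that of $p'$. By the Hardy–Littlewood–Pólya theorem [11], we then have $h_\beta(p)\le h_\beta(p')$ for all $\beta$. The inequality is strict for $\beta\in(0,\infty)$ unless the positive entries agree up to order.

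A *weighted code* is a decomposition $\mu=\sum_Q\mathfrak m_Q$ with $\mathfrak m_Q$ concentrated on $Q\in\mathcal Q$. Its entropies are those of the vector $(\mathfrak m_Q(X))_Q$. The proof of [12, Proposition 3.2] shows that the masses of some acceptable partition majorize this vector. Hence it suffices to prove lower bounds for partitions.

Every finite example can be realised by the families of balls used in [12]. Add a point of measure zero for each $Q$, at distance $1$ from the elements of $Q$, and let all other distances be $2$. The closed unit balls then give the same acceptable partitions.

### 2.2. Entropy as a power mean.

For $\alpha\in[0,\infty)$ and a bounded positive random variable $V$ we put
$$\ell_\alpha(t):=\int_1^ts^{\alpha-2}\,ds,\qquad M_\alpha(V):=\ell_\alpha^{-1}\big(\mathbb E\,\ell_\alpha(V)\big),$$
with $M_\alpha(V)=0$ if the expectation is $-\infty$. This is the power mean with exponent $\alpha-1$. It is homogeneous, and it is multiplicative on independent variables. We set $M_\infty:=\lim_{\alpha\to\infty}M_\alpha$.

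Let $Z_{\mathcal P}$ be the mass of the cell of $\mathcal P$ which contains a $\mu$-random point, and let $U$ be an independent variable, uniform on $(0,1)$. Then
$$h_\alpha(\mathcal P)=-\log M_\alpha(Z_{\mathcal P}),\qquad c(\alpha)=-\log M_\alpha(U). \tag{1}$$
The function $c$ is smooth on $(0,\infty)$, has negative derivative, and decreases from $\infty$ to $0$.

We will use the following form of the increasing convex and concave orders.

**Observation 2.1.** *Let $V,W$ be bounded and positive, let $\alpha\in[0,\infty)$ and write $\ell=\ell_\alpha$.*

1. *If $\mathbb E(\ell(V)-\ell(s))_+\le\mathbb E(\ell(W)-\ell(s))_+$ for all $s>0$, then $M_\beta(V)\le M_\beta(W)$ for $\beta\in[\alpha,\infty]$.*
2. *If $\mathbb E(\ell(s)-\ell(W))_+\le\mathbb E(\ell(s)-\ell(V))_+$ for all $s>0$, then $M_\beta(V)\le M_\beta(W)$ for $\beta\in[0,\alpha]$.*

*Proof.* Differentiating in $t$, one checks that for $\alpha\le\beta<\infty$
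$$(\ell_\beta(t)-\ell_\beta(u))_+=u^{\beta-\alpha}(\ell(t)-\ell(u))_++(\beta-\alpha)\int_u^\infty(\ell(t)-\ell(s))_+\,s^{\beta-\alpha-1}ds,$$
and that for $\beta\le\alpha$
$$(\ell_\beta(u)-\ell_\beta(t))_+=u^{\beta-\alpha}(\ell(u)-\ell(t))_++(\alpha-\beta)\int_0^u(\ell(s)-\ell(t))_+\,s^{\beta-\alpha-1}ds .$$
Take expectations. In the first case add $\ell_\beta(u)$ and let $u\to0$; the order $\infty$ follows by a limit. In the second case choose $u$ larger than both $V$ and $W$. ∎

## 3. Entropy of order β of a partition optimal for order α.

In this section we estimate the loss caused by optimising for the wrong order. We compare the optimal partition with two hybrids of itself and a competitor. One takes the large cells from the competitor, and the other replaces the small cells.

Fix $\alpha\in(0,\infty)$ and put $\ell=\ell_\alpha$, $C=2^{c(\alpha)}$, $G(t)=t\ell(t)$ and $G(0)=0$. Direct differentiation gives
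$$G(p)=\int_0^p\ell(Ct)\,dt. \tag{2}$$
An $\alpha$-optimal partition maximises $\mathbb E\,\ell(Z_{\mathcal P})=\sum_PG(\mu(P))$. The terms of this sum are nonpositive and the maximum is finite.

**Proposition 3.1.** *Let $\mathcal P$ be $\alpha$-optimal, let $\mathcal R$ be acceptable and let $\lambda=\ell(s)$ with $s>0$. Then*
$$\mathbb E\big(\ell(Z_{\mathcal R})-\lambda\big)_+\le\mathbb E\big(\ell(CUZ_{\mathcal P})-\lambda\big)_+, \tag{3}$$
$$\mathbb E\big(\lambda-\ell(Z_{\mathcal P})\big)_+\le\mathbb E\big(\lambda-\ell(CUZ_{\mathcal R})\big)_+. \tag{4}$$

*Proof.* Denote the cells by $P_j$ and $R_i$, and their masses by $p_j$ and $r_i$. For $f\ge0$ we have $\mathbb Ef(CUZ_{\mathcal P})=\sum_j\int_0^{p_j}f(Ct)\,dt$, and likewise for $\mathcal R$.

Let $A$ be the union of the cells $R_i$ with $r_i>s$, and let $a_j=\mu(P_j\cap A)$. These cells and the sets $P_j\setminus A$ form an acceptable partition, so
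$$\sum_{r_i>s}G(r_i)+\sum_jG(p_j-a_j)\le\sum_jG(p_j).$$
By (2),
$$G(p_j-a_j)\ge G(p_j)-\lambda a_j-\int_0^{p_j}(\ell(Ct)-\lambda)_+\,dt .$$
We sum over $j$, use $\sum_ja_j=\sum_{r_i>s}r_i$ and cancel $\sum_jG(p_j)$. This gives (3).

Now let $B$ be the union of the cells $P_j$ with $p_j<s$, and let $b_i=\mu(R_i\cap B)$. Replacing these cells by the sets $R_i\cap B$ gives an acceptable partition, so
$$\sum_iG(b_i)\le\sum_{p_j<s}G(p_j).$$
By (2),
$$G(b_i)\ge\lambda b_i-\int_0^{r_i}(\lambda-\ell(Ct))_+\,dt .$$
Since $\sum_ib_i=\sum_{p_j<s}p_j$, summation over $i$ gives (4). ∎

**Theorem 3.1.** *Let $\alpha\in(0,\infty)$. Every $\alpha$-optimal partition $\mathcal P$ satisfies*
$$h_\beta(\mathcal P)\le H_\beta+|c(\alpha)-c(\beta)|\qquad\text{for all }\beta\in(0,\infty].$$

*Proof.* Let $\mathcal R$ be acceptable. For $\beta\ge\alpha$, inequality (3) and Observation 2.1 give
$$M_\beta(Z_{\mathcal R})\le C\,M_\beta(U)\,M_\beta(Z_{\mathcal P}).$$
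By (1) this says that $h_\beta(\mathcal P)\le h_\beta(\mathcal R)+c(\alpha)-c(\beta)$. For $\beta\le\alpha$, inequality (4) gives
$$C\,M_\beta(U)\,M_\beta(Z_{\mathcal R})\le M_\beta(Z_{\mathcal P}),$$
that is, $h_\beta(\mathcal P)\le h_\beta(\mathcal R)+c(\beta)-c(\alpha)$. It remains to take the infimum over $\mathcal R$. ∎

For instance, $c(\frac12)=2$ and $c(2)=1$. Hence a $2$-optimal partition loses at most one bit for every order $\beta\ge\frac12$.

## 4. Sharpness of the estimation and short intervals of orders.

The purpose of this section is to show that Theorem 3.1 cannot be improved. One family of examples serves all pairs of orders.

**Example 4.1.** Let $X=\{1,\dots,k\}\times\{1,\dots,n\}$ and $\theta>0$. The measure $\mu$ is the product of the uniform distribution and the distribution $q=q^{(n)}$ with $q_j$ proportional to $e^{-\theta j}$. The family $\mathcal Q$ consists of the $k$ rows and the $n$ columns.

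A *staircase* is a partition generated by a sequence of distinct rows and columns in which the columns appear in the order $1,2,\dots$

**Proposition 4.1.** *In Example 4.1 every acceptable partition is majorized by a staircase. For $\alpha\in(0,\infty)$ we have $H_\alpha=\min\{\log k,h_\alpha(q)\}$, and every $\alpha$-optimal partition has the masses of the rows or the masses of the columns.*

*Proof.* Sort the cells of an acceptable partition by decreasing mass and choose a member of $\mathcal Q$ containing each. Delete repetitions and replace the $j$-th column on this list by column $j$. The union of $i$ rows and of columns of total mass $v$ has measure $1-(1-i/k)(1-v)$. Hence neither operation decreases the measure of the union of the first $j$ sets, for any $j$. The resulting staircase therefore majorizes the partition, and it suffices to prove the remaining claims for staircases.

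Let $S(p)=-\sum_jG(p_j)$ be the Tsallis entropy, which is an increasing function of $h_\alpha(p)$. It satisfies
$$S\big(w,(1-w)p'\big)=S(w,1-w)+(1-w)^\alpha S(p'). \tag{5}$$
Let $a_i$ be the value of $S$ at the uniform vector of length $i$, and let $b_l=S(q^{(l)})$. Both sequences are strictly increasing, since each vector majorizes the next one.

We show by induction on $i+l$ that a staircase in the grid with $i$ rows and $l$ columns has $S\ge\min\{a_i,b_l\}$, with equality only if its masses are those of the rows or of the columns. This is clear if $i=1$ or $l=1$.

Let $i,l\ge2$ and suppose that the staircase starts with a row. After normalisation, the rest is a staircase of the grid with $i-1$ rows. Denote its entropy by $S'$. By (5) we have $S=\Psi(S')$, where $\Psi$ is affine with slope in $(0,1)$ and $\Psi(a_{i-1})=a_i>a_{i-1}$. In particular $\Psi(y)>y$ for $y\le a_{i-1}$.

- If $S'<a_{i-1}$, then $S'\ge b_l$ by induction, and so $S>b_l$.
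- If $S'\ge a_{i-1}$, then $S\ge a_i$. Equality with $\min\{a_i,b_l\}$ forces $S'=a_{i-1}<a_i\le b_l$. By induction the rest is then uniform on $i-1$ cells, so the staircase has the masses of the rows.

If the staircase starts with a column, the normalised remaining columns have the distribution $q^{(l-1)}$. The same argument applies with the two sequences exchanged. ∎

From now on let $n=k^2$ and $\theta=A/k$, where $A$ stays in a compact subset of $(0,\infty)$. Then
$$\sum_jq_j^\beta=\frac{(1-e^{-\theta})^\beta}{1-e^{-\theta\beta}}\cdot\frac{1-e^{-n\theta\beta}}{(1-e^{-n\theta})^\beta}=\frac{\theta^{\beta-1}}{\beta}\,2^{f_k(\beta)},\qquad f_k(1)=0 .$$
As $k\to\infty$ we have $\theta\to0$ and $n\theta\to\infty$, so $f_k$, $f_k'$ and $f_k''$ tend to $0$ locally uniformly on $(0,\infty)$. Consequently, for fixed $\beta\in(0,\infty)$,
$$h_\beta(q)=\log k-\log A+c(\beta)+o(1),\qquad \partial_\beta h_\beta(q)=c'(\beta)+o(1). \tag{6}$$
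The first formula also holds for $\beta=\infty$, because $q_1\sim\theta$.

**Theorem 4.1.** *For all $\alpha\in(0,\infty)$, $\beta\in(0,\infty]$ and $\varepsilon>0$ there is a finite space with a family $\mathcal Q$ for which every $\alpha$-optimal partition satisfies*
$$\Delta_\beta\ge|c(\alpha)-c(\beta)|-\varepsilon .$$

*Proof.* If $\beta\le\alpha$, take $\log A=c(\alpha)+\varepsilon/2$ and $k$ large. By (6) we have $h_\alpha(q)<\log k$, so every $\alpha$-optimal partition has the masses $q$. Its loss is at least
$$h_\beta(q)-\log k=c(\beta)-c(\alpha)-\varepsilon/2+o(1).$$
If $\beta>\alpha$, take $\log A=c(\alpha)-\varepsilon/2$. Now every $\alpha$-optimal partition has the masses of the rows. Its loss is at least
$$\log k-h_\beta(q)=c(\alpha)-c(\beta)-\varepsilon/2+o(1).\qquad∎$$

The same example gives a lower bound for all codes, including those which are optimal for no order.

**Theorem 4.2.** *For $0<a<b\le\infty$ we have $\Pi_1([a,b])\le\frac12(c(a)-c(b))$. For every $\alpha\in(0,\infty)$,*
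$$\lim_{\eta\to0^+}\frac{\Pi_1([\alpha-\eta,\alpha+\eta])}{c(\alpha-\eta)-c(\alpha+\eta)}=\frac12 .$$

*Proof.* For the upper bound, apply Theorem 3.1 to the order at which $c$ equals $\frac12(c(a)+c(b))$.

For the lower bound fix a large $k$. By (6) and continuity there is $A$ with $|\log A-c(\alpha)|\le1$ and $h_\alpha(q)=\log k$. Let $s_k$ be the value of $-\partial_\beta h_\beta(q)$ at $\beta=\alpha$. By Proposition 4.1 we need only consider staircases, of which there are finitely many.

- A staircase with the masses of the rows has $\Delta_{\alpha+\eta}\ge\log k-h_{\alpha+\eta}(q)=s_k\eta+O(\eta^2)$.
- A staircase with the masses of the columns has $\Delta_{\alpha-\eta}\ge h_{\alpha-\eta}(q)-\log k=s_k\eta+O(\eta^2)$.
- Every other staircase has $\Delta_\alpha>0$, independently of $\eta$.

Hence $\liminf_{\eta\to0^+}\Pi_1([\alpha-\eta,\alpha+\eta])/\eta\ge s_k$. By (6), $s_k\to|c'(\alpha)|$ as $k\to\infty$. ∎

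## 5. One partition for all orders.

Since $c(\beta)\to\infty$ as $\beta\to0$, optimising for a fixed positive order gives no uniform guarantee. In this section we show that a bounded loss is nevertheless possible, and we find the best bound.

We also allow the partition $\mathcal P_\xi$ to depend on a random seed $\xi$, independent of the source and known to the decoder. Its entropy is the conditional Rényi entropy
$$h_\beta(\mathcal P_\xi\mid\xi):=-\log M_\beta(Z_{\mathcal P_\xi})=\frac1{1-\beta}\log\mathbb E\sum_{P\in\mathcal P_\xi}\mu(P)^\beta .$$
This is at least $H_\beta$, so a seed is of no use for a single order.

Let $T(k)$ be the infimum of the measure left uncovered by $k$ members of $\mathcal Q$. Then $T(0)=1$ and $T(k)\to0$. We will assume:

**(A)** The infimum $T(k)$ is attained for every $k$.

This holds for finite $\mathcal Q$. It also holds for closed balls of a fixed radius in a metric space whose closed bounded sets are compact. Indeed, along a subsequence of a minimising sequence each centre converges or escapes to infinity, and Fatou's lemma applies.

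For $t\in\mathbb R$ we define
$$n_{\mathcal P}(t):=\sum_{P\in\mathcal P}\min\{1,e^t\mu(P)\}=\mathbb E\min\{1/Z_{\mathcal P},e^t\},\qquad n_*(t):=\min_{k\ge0}\big(k+T(k)e^t\big).$$

**Observation 5.1.** *We have $n_{\mathcal P}(t)=k+ve^t$, where $k$ is the number of cells of mass greater than $e^{-t}$ and $v$ is the total mass of the other cells. In particular $n_*\le n_{\mathcal P}$ for acceptable $\mathcal P$. If $\mathcal P$ is generated by a sequence whose first $k$ terms leave uncovered a mass at most $v$, then $n_{\mathcal P}(t)\le k+ve^t$ for all $t$.*

We start with the upper bounds.

**Proposition 5.1.** *Assume (A). There is an acceptable $\mathcal P$ with $h_\beta(\mathcal P)\le H_\beta+2$, and a random acceptable $\mathcal P_\xi$ with $h_\beta(\mathcal P_\xi\mid\xi)\le H_\beta+\log e$, for all $\beta\in[0,\infty]$.*

*Proof.* List families attaining $T(1),T(2),T(4),T(8),\dots$ one after another. We call this the *doubling sequence*. Its first $4k$ terms leave uncovered at most $T(k)$. Let $\mathcal P$ be the partition it generates. By Observation 5.1, for every acceptable $\mathcal R$,
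$$\mathbb E\min\{1/Z_{\mathcal P},e^t\}\le\min_k\big(4k+T(k)e^t\big)\le4n_{\mathcal R}(t-\ln4)=\mathbb E\min\{4/Z_{\mathcal R},e^t\}.$$
Since $(\ell_0(z)-\ell_0(s))_+=1/s-\min\{1/z,1/s\}$, the first part of Observation 2.1 applies with $\alpha=0$, $V=Z_{\mathcal R}/4$ and $W=Z_{\mathcal P}$. It gives $h_\beta(\mathcal P)\le h_\beta(\mathcal R)+2$.

For the random partition, take $\xi$ uniform on $[0,1)$ and use families of sizes $\lfloor e^{j+\xi}\rfloor$, $j=0,1,\dots$ For $k\ge1$ let $j$ be the first index with $e^{j+\xi}\ge k$. Then $j+\xi-\ln k$ is uniform on $[0,1)$. The number of sets listed up to and including this family is at most $\frac e{e-1}e^{j+\xi}$, and this has expectation $ek$. The previous argument now works with $e$ in place of $4$. ∎

Assumption (A) cannot simply be dropped. In [12, Example 2.1], the family of compact subintervals of $(0,1)$ with Lebesgue measure has $H_\beta=0$ for all $\beta>0$. Every acceptable partition is infinite, so its entropy tends to $\infty$ as $\beta\to0$.

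The lower bounds rest on a statement about online bidding. Given integers $2\le K<m$, a *chain* is a sequence $B_K\subset\dots\subset B_m$ of subsets of $\{K,\dots,m\}$ with $\max B_j\ge j$. Its *cost at $j$* is $\sigma_j:=\sum_{i\in B_j}i$. Put
$$\rho_r:=\frac{(r+1)^{1+1/r}}r,\qquad\text{so that }\rho_1=4 .$$
The constants $4$ and $e$ below are those of [5], and $\rho_r$ is known from scheduling on $r$ processors [10]. We include a proof of the form we need. A similar product potential appears in [9].

**Proposition 5.2.**

1. *For $1<C<\rho_r$ there are $K,m$ such that, given any $r$ chains, there is a $j$ at which all of them cost more than $Cj$.*
2. *For $C<e$ there are $K,m$ such that every random chain has $\mathbb E\sigma_j>Cj$ for some $j$.*

*Proof.* 1. Choose $C'\in(C,\rho_r)$, and then $K$ such that $1+C(b+1)\le C'b$ for $b\ge K-1$. Suppose that at each $j$ some chain costs at most $Cj$.

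Put $b_0=K-1$. As long as $b_{t-1}<m$, select a chain which costs at most $Cj$ at $j=b_{t-1}+1$, and let $b_t$ be the largest element of its set $B_j$. The numbers $b_t$ strictly increase and end at $m$.

The *load* of a chain is $1$ plus the sum of those $b_t$ for which it has been selected so far. These numbers are distinct elements of its current set. So the load $y$ of the chain selected at step $t$ satisfies, after that step,
$$b_t<y\le1+C(b_{t-1}+1)\le C'b_{t-1}.$$
Let $\Phi_t$ be the product of the $r$ loads after step $t$, divided by $b_t^r$. Then $\Phi_0=(K-1)^{-r}$ and $\Phi_t\le (C')^r$. With $u=b_t/y$ we obtain
$$\frac{\Phi_t}{\Phi_{t-1}}=\frac1{1-u}\Big(\frac{b_{t-1}}{b_t}\Big)^r\ge\frac1{(C')^r\,u^r(1-u)}\ge\Big(\frac{\rho_r}{C'}\Big)^r>1 .$$
Hence the number of steps is bounded independently of $m$. Since $b_t\le C'b_{t-1}$, this bounds $m$, and we get a contradiction for large $m$.

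2. For a single chain put $b_0=K-1$ and $b_t=\max B_{b_{t-1}+1}$, until $m$ is reached. Then $\sigma_j\ge\sum_{t:\,b_{t-1}<j}b_t$. Using $j^{-2}\ge\frac1j-\frac1{j+1}$ and $x\ge e\ln x$, we get
$$\sum_{j=K}^m\frac{\sigma_j}{j^2}+\frac{\sigma_m}{m+1}\ge\sum_t\frac{b_t}{b_{t-1}+1}\ge\frac K{K+1}\sum_t\frac{b_t+1}{b_{t-1}+1}\ge\frac{eK}{K+1}\ln\frac{m+1}K .$$
If $\mathbb E\sigma_j\le Cj$ for all $j$, the left side has expectation at most $C(\ln m+1)$. This is impossible when $eK/(K+1)>C$ and $m$ is large. ∎

The next example makes each value of $j$ visible to its own order.

**Example 5.1.** For $K\le j\le m$ let $X_j=\{j\}\times\prod_{i=j}^m\{1,\dots,i\}$. Put $Y_j=X_K\cup\dots\cup X_j$ and $X=Y_m$. The family $\mathcal Q$ consists of the sets
$$Q_{i,a}:=\{(j,x)\in X:\ j\le i,\ x_i=a\},\qquad K\le i\le m,\quad 1\le a\le i .$$
The $i$ sets $Q_{i,a}$ form the *$i$-th block*, which partitions $Y_i$. A subfamily covering $X_j$ contains a whole block with index $i\ge j$. Otherwise we could choose a missing set $Q_{i,x_i}$ for every $i\ge j$, and the point $(j,x)$ would be uncovered.

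Fix $\eta\in(0,1)$ and put $w_K=1$. Given $w_j$, choose $\beta_j\in(0,\eta)$ and then $w_{j+1}\in(0,w_j)$ such that
$$(w_j/|X|)^{\beta_j}\ge1-\eta,\qquad|X|\,w_{j+1}^{\beta_j}\le\eta .$$
The measure $\mu$ gives each point of $X_j$ a mass proportional to $w_j$. This mass lies between $w_j/|X|$ and $w_j$.

**Theorem 5.1.** *For every $b\in(0,\infty]$ and $r\geq1$,*
$$\Pi_1((0,b])=\Pi_1([0,\infty])=2,\qquad \Pi_r((0,b])\ge\log\rho_r .$$
*If a single random partition with a shared seed is allowed, the worst-case loss on finite spaces is $\log e$, both for $(0,b]$ and for $[0,\infty]$.*

*Proof.* The upper bounds are given by Proposition 5.1. For the lower bounds consider Example 5.1 with $\eta<b$ and an acceptable $\mathcal P$. Let $N_j$ be the number of cells which meet $Y_j$.

Assign to each cell a member of $\mathcal Q$ containing it. Let $B_j$ be the set of indices of the blocks all of whose members are assigned to cells meeting $Y_j$. Then $(B_j)$ is a chain and $N_j\ge\sigma_j$. Consequently
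$$\sum_{P\in\mathcal P}\mu(P)^{\beta_j}\ge(1-\eta)\sigma_j .$$
For the partition made of the $j$-th block and the singletons of $X\setminus Y_j$, the same sum is at most $j+\eta$. Since losses are nonnegative and $\frac1{1-\beta_j}>1$, we obtain
$$\Delta_{\beta_j}(\mathcal P)\ge\log\frac{\sigma_j}j+\log\frac{1-\eta}{1+\eta}.$$
For a random partition the same holds with $\mathbb E\sigma_j$ in place of $\sigma_j$. It remains to take $K,m$ from Proposition 5.2 and to let $\eta\to0$. ∎

## 6. Lists of partitions.

In this section we show that the bound $\log\rho_r$ has the right order of magnitude. We assume that $X$ is finite, so there are finitely many partitions.

Theorem 3.1 alone gives no list of bounded length, because $c$ is unbounded. We will divide the small orders into intervals, serve each interval by a short list, and merge partitions which serve distant intervals.

For $\beta\in(0,1)$, integration term by term gives
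$$J_\beta(\mathcal P):=\int_{\mathbb R}n_{\mathcal P}(t)e^{-\beta t}dt=\frac1{\beta(1-\beta)}\sum_{P\in\mathcal P}\mu(P)^\beta .$$
Let $J_\beta$ be the minimum of $J_\beta(\mathcal P)$ over acceptable partitions, so that
$$\Delta_\beta(\mathcal P)=\frac1{1-\beta}\log\frac{J_\beta(\mathcal P)}{J_\beta}.$$
The function $n_*$ is continuous, nondecreasing and bounded, and it equals $e^t$ for $t\le0$. Put $J^*_\beta:=\int n_*(t)e^{-\beta t}dt\le J_\beta$. Let $\nu_\beta$ be the probability measure with density $n_*(t)e^{-\beta t}/J_\beta^*$, and let $\tau(\beta)$ be its median.

We first show that distant orders depend on different ranges of $t$.

**Proposition 6.1.** *The function $\tau$ is continuous and strictly decreasing. For $\beta,\gamma\in(0,1)$,*
$$\nu_\beta\{t<\tau(\gamma)\}\le\beta/\gamma,\qquad\nu_\beta\{t>\tau(\gamma)\}\le\gamma/\beta .$$

*Proof.* The densities are positive and depend continuously on $\beta$, so $\tau$ is continuous. Let $I^-(\beta)$ and $I^+(\beta)$ be the integrals of $n_*(t)e^{-\beta(t-\tau(\gamma))}$ over $t<\tau(\gamma)$ and over $t>\tau(\gamma)$. Then $I^-(\gamma)=I^+(\gamma)$, the function $I^-$ is nondecreasing, and
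$$\beta I^+(\beta)=\int_0^\infty n_*\big(\tau(\gamma)+u/\beta\big)e^{-u}du$$
is nonincreasing. Hence $I^-(\beta)\le\frac\beta\gamma I^+(\beta)$ for $\beta\le\gamma$, and $I^+(\beta)\le\frac\gamma\beta I^-(\beta)$ for $\beta\ge\gamma$. The remaining claims follow. ∎

Fix $\varepsilon\in(0,\frac12]$ and put
$$d=\lceil1/\varepsilon\rceil,\qquad\kappa=4(d+1),\qquad\delta=\varepsilon/\kappa .$$
We call an acceptable partition *robust* if $n_{\mathcal P}\le\kappa n_*$ on $\mathbb R$.

**Proposition 6.2.**

1. *For every acceptable $\mathcal P$ there is a robust $\mathcal P'$ with $n_{\mathcal P'}\le(1+\varepsilon)n_{\mathcal P}$.*
2. *Given acceptable $\mathcal P_1,\dots,\mathcal P_l$ and thresholds $s_1<\dots<s_l=\infty$, there is an acceptable $\mathcal P$ such that for each $j$*
$$n_{\mathcal P}(t)\le n_{\mathcal P_j}(t)+\sum_{i<j}n_{\mathcal P_i}(s_i)\qquad\text{for all real }t\le s_j .$$

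*Proof.* 1. List the cells of $\mathcal P$ by decreasing mass, followed by empty sets. After every $d$ terms insert the next term of the doubling sequence, and let $\mathcal P'$ be the generated partition. The first $k$ cells of $\mathcal P$ occur among the first $(1+\varepsilon)k$ terms. The first $\kappa k$ terms leave uncovered at most $T(k)$. Both claims follow from Observation 5.1.

2. For $j=1,\dots,l$ in turn, list the cells of $\mathcal P_j$ of mass greater than $e^{-s_j}$, by decreasing mass. Let $\mathcal P$ be the generated partition. Apply Observation 5.1 to the initial segment which ends with the cells of $\mathcal P_j$ of mass greater than $e^{-t}$. ∎

We are now ready for the main result of this section. All implied constants are absolute.

**Theorem 6.1.** *Let $X$ be finite and $\varepsilon\in(0,\frac12]$. There is a list of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ acceptable partitions which contains, for every $\beta\in[0,\infty]$, a partition with $\Delta_\beta\le\varepsilon$. Moreover, for $r\ge2$,*
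$$\frac{\log(r+1)}r\le\Pi_r([0,\infty])\le O\Big(\frac{\log r}r\Big).$$

*Proof.* The lower bound follows from Theorem 5.1, since $\rho_r\ge(r+1)^{1/r}$. The upper bound follows from the first assertion, together with $\Pi_r\le2$ for small $r$. In the first assertion it suffices to obtain the loss $O(\varepsilon)$.

Since $c(\frac12)=2$, Theorem 3.1 handles the orders in $[\frac12,\infty]$ with $O(1/\varepsilon)$ partitions. The order $0$ follows from the positive orders by continuity. We therefore consider $\beta\in(0,\frac12]$. We say that $\mathcal P$ *serves* $\beta$ if $J_\beta(\mathcal P)\le(1+O(\varepsilon))J_\beta$, which means that $\Delta_\beta(\mathcal P)=O(\varepsilon)$.

Put $N(\beta)=n_*(\tau(\beta))$ and $\gamma_0=\frac12$. Given $\gamma_j$, let $\gamma_{j+1}$ be the largest $\gamma\in(0,\delta\gamma_j]$ with $N(\gamma)\ge N(\gamma_j)/\delta$. Since $N$ is bounded, there is an index $l$ at which no such $\gamma$ exists, and we put $\gamma_{l+1}=0$. The intervals $D_j=(\gamma_{j+1},\gamma_j]$, $0\le j\le l$, cover $(0,\frac12]$.

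*Step 1. Each $D_j$ is served by $O(\varepsilon^{-1}\log\varepsilon^{-1})$ robust partitions.*

On $[\delta\gamma_j,\gamma_j]$ the function $c$ varies by $\log(1/\delta)+O(1)=O(\log\varepsilon^{-1})$. We take optimal partitions for orders whose values of $c$ are spaced by $\varepsilon$, and make them robust by Proposition 6.2. By Theorem 3.1 they serve this interval.

Now let $\beta\in(\gamma_{j+1},\delta\gamma_j]$, so that $N(\beta)<N(\gamma_j)/\delta$. Put $t_j=\tau(\gamma_j)$ and
$$F_{\mathcal P}(\beta):=\beta\int_{t_j}^\infty n_{\mathcal P}(t)e^{-\beta(t-t_j)}dt=\int_0^\infty n_{\mathcal P}(t_j+u/\beta)e^{-u}du .$$
Let $F$ be the minimum of $F_{\mathcal P}$ over robust partitions. All these functions are nonincreasing in $\beta$, and $F\ge N(\gamma_j)$.

By Proposition 6.1 we have $\nu_\beta\{t<t_j\}\le\delta\le\frac14$, so $\nu_\beta([t_j,\tau(\beta)])\ge\frac14$. Therefore
$$F(\beta)\le4\kappa\beta\int_{t_j}^{\tau(\beta)}n_*(t)e^{-\beta(t-t_j)}dt\le4\kappa N(\beta)\le\frac{4\kappa}\delta N(\gamma_j).$$
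Thus $(\gamma_{j+1},\delta\gamma_j]$ splits into $O(\varepsilon^{-1}\log\varepsilon^{-1})$ intervals, on each of which $F$ varies by a factor at most $1+\varepsilon$.

Consider one of them. Choose a robust $\mathcal P$ attaining $F$ at its left end point or, if that point is excluded, along a sequence decreasing to it. By monotonicity, $F_{\mathcal P}\le(1+\varepsilon)F$ on the whole interval. The range $t<t_j$ contributes at most $\kappa\delta J_\beta^*=\varepsilon J_\beta^*$ to $J_\beta(\mathcal P)$. Hence, by the first part of Proposition 6.2,
$$J_\beta(\mathcal P)\le\varepsilon J^*_\beta+(1+\varepsilon)\min_{\mathcal R\text{ robust}}J_\beta(\mathcal R)\le\big(\varepsilon+(1+\varepsilon)^2\big)J_\beta .$$

*Step 2. Merging the lists.*

By repeating entries we may assume that the lists from Step 1 have a common length $r_0$. Put $t_j=\tau(\gamma_j)$ for $0\le j\le l$, $t_j=-\infty$ for $j<0$, and $t_j=\infty$ for $j>l$.

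Fix a position in the lists and a residue class modulo $4$. For $j$ in this class let $\mathcal P_j$ be the partition at that position in the list for $D_j$. Merge these partitions into one partition $\mathcal P$ by the second part of Proposition 6.2. The threshold for $\mathcal P_j$ is $t_{j+2}$, except that the last threshold is $\infty$.

The numbers $n_*(t_i)$ grow by a factor at least $1/\delta$ at each step. So the sum over the predecessors of $\mathcal P_j$, if there are any, is at most
$$2\kappa\,n_*(t_{j-2})\le2\varepsilon\,n_*(t_{j-1}).$$
It follows that
$$n_{\mathcal P}\le3\kappa n_*\ \text{ on }\mathbb R,\qquad n_{\mathcal P}\le n_{\mathcal P_j}+2\varepsilon n_*\ \text{ for }t_{j-1}\le t\le t_{j+2}.$$
For $\beta\in D_j$, Proposition 6.1 shows that $\nu_\beta$ gives mass at most $2\delta$ to the complement of this range. Consequently
$$J_\beta(\mathcal P)\le J_\beta(\mathcal P_j)+(2\varepsilon+6\kappa\delta)J_\beta^*\le J_\beta(\mathcal P_j)+8\varepsilon J_\beta .$$
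Thus $\mathcal P$ serves every $\beta\in D_j$ served by $\mathcal P_j$. Taking all positions and residue classes, we obtain at most $4r_0$ partitions which serve $(0,\frac12]$. ∎

We do not know the exact value of $\Pi_r([0,\infty])$ for $r\ge2$, nor that of $\Pi_1([a,b])$ for fixed $0<a<b$.

## References

[1] C. Bonchiş, G. Istrate, *A parametric worst-case approach to fairness in TU-cooperative games*, arXiv:1208.0283.

[2] L. L. Campbell, *A coding theorem and Rényi's entropy*, Information and Control 8 (1965).

[3] J. Cardinal, C. Dumeunier, *Set covering problems with general objective functions*, arXiv:0802.2184.

[4] J. Cardinal, S. Fiorini, G. Joret, *Tight results on minimum entropy set cover*, Algorithmica 51 (2008).

[5] M. Chrobak, C. Kenyon, J. Noga, N. E. Young, *Oblivious medians via online bidding*, arXiv:cs/0504103.

[6] D. Golovin, A. Gupta, A. Kumar, K. Tangwongsan, *All-norms and all-$L_p$-norms approximation algorithms*, FSTTCS 2008.

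[7] S. Gupta, J. Moondra, M. Singh, *Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees*, arXiv:2311.03230.

[8] E. Halperin, R. M. Karp, *The minimum-entropy set cover problem*, Theoretical Computer Science 348 (2005).

[9] A. Kupavskii, E. Welzl, *Lower bounds for searching robots, some faulty*, PODC 2018.

[10] A. López-Ortiz, S. Angelopoulos, A. M. Hamel, *Optimal scheduling of contract algorithms for anytime problem-solving*, Journal of Artificial Intelligence Research 51 (2014).

[11] A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[12] M. Śmieja, J. Tabor, *Weighted approach to Rényi entropy*, arXiv:1204.0075.
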